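# Query–approximation trade-offs for approximately non-k-submodular maximization under a matroid constraint, tight for large k

Claude

*Autonomous unpublished manuscript*

## Abstract

Assignment problems with $k$ types often have objectives that obey diminishing returns only weakly and can be evaluated only approximately. We study the maximization, under a matroid of rank $B\ge2$, of a function within a factor $1\pm\epsilon$ of a monotone $\alpha$-weakly $k$-submodular function. The known guarantee is $\sigma\alpha/(1+\alpha+B\xi)$, where $\sigma=\frac{1-\epsilon}{1+\epsilon}$ and $\xi=\frac{2\epsilon}{1-\epsilon}$.

For every integer $1\le c<B$ and every $\eta>0$, we give a randomized algorithm that, knowing $\alpha$ and $\epsilon$, makes $(nk)^c\,\mathrm{poly}(B,1/\eta,\log nk)$ queries on $n$ elements and has expected ratio $R(\alpha,\epsilon,\lceil B/c\rceil)-\eta$. Here $R$ is the value of an explicit linear program. It strictly exceeds the known guarantee whenever $0<\epsilon<1$, and it has a closed form for $\alpha=1$.

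We prove matching lower bounds when $k$ is large compared with $B$. For $c=1$ and all $\alpha,\epsilon,B$, no algorithm whose query count is subquadratic in $k$ has a $k$-independent ratio above $R$. For each fixed $c$, as $B\to\infty$ with $\epsilon B$ tending to a positive constant, no query exponent below $c+1$ gives a better limiting $k$-independent ratio. We do not claim optimality for fixed $k$.

## 0 Introduction

A planner who installs several kinds of sensors must decide which sites to use and which kind to put at each site. Similar decisions arise when tasks are given to agents, or advertising topics to seed users. The quality of such a decision is commonly modelled by a $k$-submodular function, and the admissible sets of sites by a matroid.

Real objectives depart from this model in two ways. Marginal gains may grow by a bounded factor, which is measured by the diminishing-return (DR) ratio $\alpha$. Function values may also carry a relative error $\epsilon$. The greedy analysis pays for this error in each of its $B$ steps, every time at the full value of the final solution.

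We show that both parts of this cost can be reduced. Exchanging $c$ elements at once cuts the number of payments to about $B/c$. Comparing randomly chosen partial solutions makes the payments smaller. When the number of types is unrestricted, these two savings give the best possible ratio, in the sense made precise in Theorem 3.

## 1 Related work

For monotone $k$-submodular functions with an exact oracle, greedy algorithms give ratio $1/2$ without constraints [2], under a total size constraint [3], and under a matroid constraint [4]. Iwata et al. [5] obtained $k/(2k-1)$ without constraints and showed that $1/2$ is asymptotically optimal in $k$. Chen [6] recently proved that $k/(2k-1)$ is the exact unconstrained threshold for $k\ge2$.

Horel and Singer [7] studied relative errors for $k=1$. They proved that greedy has a constant ratio when $\epsilon=O(1/B)$, and that errors of order $n^{-1/2+\beta}$, for fixed $\beta>0$, rule out a constant ratio with polynomially many queries. For general $k$ and $\alpha=1$, greedy was analysed by Zheng et al. [8] under size constraints and by Matsuoka and Ohsaka [9] under a matroid constraint.

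The closest work is Ref. [1], which allows both $\alpha<1$ and $\epsilon>0$. Throughout, let
$$\sigma=\frac{1-\epsilon}{1+\epsilon},\qquad \xi=\frac{2\epsilon}{1-\epsilon},\qquad\text{so that }\ \sigma(1+\xi)=1 .$$
Theorem 1 of Ref. [1] gives, with $O(nkB)$ queries, the ratio
$$\frac{(1-\epsilon)^2\alpha}{(1+\epsilon)[2\epsilon B+(1-\epsilon)(\alpha+1)]}=\frac{\sigma\alpha}{1+\alpha+B\xi}.\tag{1}$$
To our knowledge this is the best earlier guarantee at that level of generality. We improve it as follows, with $R$ defined by the linear program (4) below.

1. For $1\le c<B$ and $m=\lceil B/c\rceil$, a block local search that knows $\alpha$ and $\epsilon$ has expected ratio $R(\alpha,\epsilon,m)-\eta$ with query exponent $c$ (Theorem 1). Moreover,
$$R(\alpha,\epsilon,m)\ge\frac{\sigma\alpha}{1+\alpha+(m-1)\xi},\qquad R(1,\epsilon,m)=\frac{(m-1)\xi-1+\sigma^{m-1}}{m(m-1)\xi^2}.$$
Theorem 2 gives sharper explicit bounds for $\alpha<1$.
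2. With only $nkB$ queries, a random greedy algorithm already beats (1) in expectation for all $B\ge2$ and $0<\epsilon<1$. For $\alpha=1$ it attains $R(1,\epsilon,B)$ (Theorem 2).
3. Among guarantees that hold for all $k$, the ratio $R$ is optimal for its query exponent. This is exact for $c=1$. For every other fixed $c$ it holds in the limit $B\to\infty$, $2\epsilon B\to\lambda\in(0,\infty)$ (Theorem 3).

Several tools are borrowed. Local search on a weighted average of the values of partial solutions is due to Filmus and Ward [10]. Choosing such weights by a linear program also appears in their work and in utility design [11]. Algorithm 2 is the residual random greedy method of Buchbinder et al. [12], which has been applied to weakly submodular [13] and non-monotone $k$-submodular [14] objectives. Its analysis uses hybrid solutions as in Refs. [3, 4]. The lower bounds combine the hidden labelling of Ref. [5] with the masking of values in Ref. [7], and Lemma 8 is in the spirit of Vondrák's refinement of symmetric instances [15]. Our contribution is a single program that governs both the algorithm and the lower bound under errors, together with its analysis.

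Section 2 gives the definitions. Section 3 contains the algorithms and all proofs. Section 4 evaluates the ratios, and Section 5 concludes.

## 2 Preliminaries

Let $G$ be a ground set of size $n$. A *labelling* is a vector $w\in\{0,1,\dots,k\}^G$, with support $\operatorname{supp}(w)=\{u:w(u)\ne0\}$. We write $w\preceq v$ if $v$ agrees with $w$ on $\operatorname{supp}(w)$. The union of labellings with disjoint supports is $w+v$, and $w|A$ is the restriction of $w$ to $A$. For $u\notin\operatorname{supp}(w)$ and $l\in[k]$, put $\Delta_{u,l}h(w)=h(w+(u,l))-h(w)$. We assume $0<\alpha\le1$ and $0<\epsilon<1$.

**Definition 1: $\alpha$-weakly $k$-submodular function.** A function $h$ with $h(\mathbf 0)=0$ is monotone and $\alpha$-weakly $k$-submodular if
$$\Delta_{u,l}h(w)\ge\alpha\,\Delta_{u,l}h(v)\ge0\qquad(w\preceq v,\ u\notin\operatorname{supp}(v),\ l\in[k]).$$
Thus $\alpha$ is a lower bound on the DR ratio. The case $\alpha=1$ is monotone $k$-submodularity [2].

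**Definition 2: $\epsilon$-A-$\alpha$-WS function [1].** A function $H$ is $\epsilon$-approximately $\alpha$-weakly $k$-submodular if $(1-\epsilon)h\le H\le(1+\epsilon)h$ for some $h$ as in Definition 1.

**Remark 1.** After multiplying $h$ by $1+\epsilon$, this condition reads
$$\sigma h\le H\le h.\tag{2}$$
We use this normalization. Algorithms can query $H$ but not $h$.

Let $\mathcal M$ be a matroid on $G$ of rank $B\ge2$, given by an independence oracle. A labelling is *feasible* if its support is independent, and $\mathrm{OPT}$ is the largest value of $H$ on a feasible labelling. We may assume $\mathrm{OPT}>0$. Extending an optimal solution to a base gives, by (2) and monotonicity, a labelling $o$ such that
$$\operatorname{supp}(o)\text{ is a base},\qquad h(o)\ge\mathrm{OPT}.\tag{3}$$

**Definition 3: profile.** Let $D_m=\{(i,j)\in\mathbb Z_{\ge0}^2:i+j\le m\}$. A *profile* is a function $g:D_m\to\mathbb R$ with $g(0,0)=0$ such that
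$$g(p+e)-g(p)\ge\alpha\,[g(q+e)-g(q)]\ge0$$
for $e\in\{(1,0),(0,1)\}$ and all $p\le q$ in $D_{m-1}$.

One should think of $g(i,j)$ as the value of $i$ parts of the algorithm's solution together with $j$ parts of an optimal solution.

**Definition 4: hiding.** For an integer $c\ge1$ and $0\le s\le m$, put
$$K_s=\sigma\max_{0\le j\le\min(c,s)}g(s-j,j).$$
The profile is *$c$-hiding* if $K_s\le g(s-j,j)$ for all these $s$ and $j$. Since $g$ is monotone, $0=K_0\le K_1\le\dots\le K_m$.

**Definition 5: the ratio $R$.** For $m\ge2$, let $\mathcal C_m$ be the polyhedral cone of triples $(g,a,b)$ in which $g$ is a profile on $D_m$ and
$$\sigma g(i,0)\le a_i\le g(i,0),\qquad \sigma g(i-1,1)\le b_i\le g(i-1,1)\qquad(i\in[m]).$$
Define
$$R(\alpha,\epsilon,m)=\min\{a_m:\ (g,a,b)\in\mathcal C_m,\ a=b,\ g(0,m)=1\}.\tag{4}$$

**Remark 2.** Equivalently, $R$ is the least value of $K_m$ over $1$-hiding profiles with $g(0,m)=1$. The program has $O(m^2)$ variables and $O(m^4)$ constraints. Its objective is nonnegative, and Lemma 5 below shows that it is feasible with $R\le1$.

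## 3 Algorithms and analysis

### 3.1 Algorithms

Fix $1\le c<B$ and put $m=\lceil B/c\rceil$. A *state* is a tuple $x=(x_1,\dots,x_m)$ of labellings, called blocks, whose supports partition a base into nonempty sets of size at most $c$. For $J\subseteq[m]$, write $x_J=\sum_{r\in J}x_r$. A *neighbour* of $x$ is a state that differs from $x$ in at most one block. There are at most $m(nk)^c$ neighbours.

Let $A_i(x)$ be the average of $H(x_J)$ over all $J$ of size $i$. With the dual solution $\omega$ of (4) described in Lemma 2, define
$$\Phi(x)=\sum_{i=1}^m\frac{\omega_i}{i}A_i(x).$$

**Algorithm 1: Block local search**

*Input:* $\mathcal M$, $H$, $\alpha$, $\epsilon$, $c$ and $\eta\in(0,1)$.

1. Compute $\omega$. Set $T=\lceil12m^3/\eta\rceil$, $\tau=\eta/(6m)$ and $N=\lceil2m^4\tau^{-2}\ln(6Tm^2(nk)^c/\eta)\rceil$.
2. Choose any state $x^{(0)}$.
3. For $t=0,\dots,T-1$:
   - For each neighbour $y$ of $x^{(t)}$ and each $i\in[m]$, estimate $A_i(y)$ from $N$ independent uniform sets $J$ of size $i$.
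   - Let $x^{(t+1)}$ be a neighbour with the largest resulting estimate of $\Phi$.
4. Return the labelling $x^{(t)}_{[m]}$, $0\le t\le T$, with the largest value of $H$.

**Algorithm 2: Residual random greedy**

*Input:* $\mathcal M$ and $H$.

1. Set $w^{(0)}=\mathbf 0$.
2. For $t=0,\dots,B-1$:
   - Give each non-loop $u$ of the contraction $\mathcal M/\operatorname{supp}(w^{(t)})$ the weight $\max_lH(w^{(t)}+(u,l))$.
   - Find a maximum-weight base $X_t$ of this contraction.
   - Obtain $w^{(t+1)}$ by adding a uniformly random $u\in X_t$ with its best label.
3. Return $w^{(B)}$.

Both analyses use the following exchange theorem.

**Lemma 1 (Greene and Magnanti [16]).** Let $X$ and $Y$ be bases of a matroid, and let $X_1,\dots,X_m$ partition $X$. Then $Y$ has a partition $Y_1,\dots,Y_m$ such that $(X\setminus X_r)\cup Y_r$ is a base for every $r$.

Here $|Y_r|\ge|X_r|$ for each $r$, and the totals agree. Hence $|Y_r|=|X_r|$, and $Y_r$ is disjoint from $X\setminus X_r$.

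### 3.2 Analysis of the block local search

**Theorem 1.** Let $H$ be $\epsilon$-A-$\alpha$-WS, let $1\le c<B$, and put $m=\lceil B/c\rceil$. For every $k$ and every matroid of rank $B$, Algorithm 1 returns a feasible $w$ with
$$\mathbb E\,H(w)\ge\bigl(R(\alpha,\epsilon,m)-\eta\bigr)\mathrm{OPT}.$$
It makes $O\bigl((nk)^cm^{11}\eta^{-3}\log(m(nk)^c/\eta)\bigr)$ value queries, all at feasible labellings.

We first prove two lemmas. Write $R=R(\alpha,\epsilon,m)$.

**Lemma 2.** There is $\omega\in\mathbb R^m$ such that
$$a_m+\sum_{i=1}^m\omega_i(b_i-a_i)\ge R\,g(0,m)\qquad\text{for all }(g,a,b)\in\mathcal C_m.\tag{5}$$
Every such $\omega$ satisfies $|\omega_i|\le2m$ for all $i$.

*Proof.* Linear programming duality, applied to the equality constraints of (4), gives $\omega$ and $\mu$ with
$$a_m+\sum_i\omega_i(b_i-a_i)+\mu(1-g(0,m))\ge R\quad\text{on }\mathcal C_m.$$
The origin gives $\mu\ge R$. Scaling a point of the cone to infinity gives (5) with $\mu$ in place of $R$. Since $g(0,m)\ge0$, inequality (5) follows.

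For $\ell\in[m]$, let $\Omega_\ell=\omega_1+\dots+\omega_\ell$. We test (5) on two profiles, taking $a_i=g(i,0)$ and $b_i=g(i-1,1)$.

- For $g(i,j)=\min(i,\ell)$, the difference $b_i-a_i$ is $-1$ if $i\le\ell$ and $0$ otherwise. Hence $\Omega_\ell\le a_m\le m$.
- For $g(i,j)=\min(i+2j,\ell+1)$, the difference is $1$ if $i\le\ell$ and $0$ otherwise. Hence $\Omega_\ell\ge-a_m\ge-m$.

Taking consecutive differences gives $|\omega_i|\le2m$. ∎

**Lemma 3.** Every state $x$ has neighbours $y^1,\dots,y^m$ with
$$H(x_{[m]})+\sum_{r=1}^m\bigl[\Phi(y^r)-\Phi(x)\bigr]\ge R\cdot\mathrm{OPT}.$$

*Proof.* By Lemma 1, the labelling $o$ in (3) splits into blocks $o_1,\dots,o_m$ such that replacing $x_r$ by $o_r$ gives a state $y^r$. The supports of $o_r$ and $x_s$ are disjoint for $r\ne s$. So $x_I+o_J$ is a labelling, possibly infeasible, whenever $I\cap J=\emptyset$. Let $g(i,j)$ be the average of $h(x_I+o_J)$ over disjoint sets $I,J$ of sizes $i,j$.

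We check that $g$ is a profile. Let $(i,j)\le(i',j')$ in $D_{m-1}$. Choose disjoint sets $I',J',\{r\}$ of sizes $i',j',1$ uniformly at random. Then choose uniform subsets $I\subseteq I'$ and $J\subseteq J'$ of sizes $i$ and $j$. For $z\in\{x_r,o_r\}$, adding the elements of $z$ one at a time in Definition 1 gives
$$h(x_I+o_J+z)-h(x_I+o_J)\ge\alpha\bigl[h(x_{I'}+o_{J'}+z)-h(x_{I'}+o_{J'})\bigr]\ge0.$$
Taking expectations gives the inequalities of Definition 3.

Put $a_i=A_i(x)$, and let $b_i$ be the average of $H(x_I+o_r)$ over $|I|=i-1$ and $r\notin I$. By (2), $(g,a,b)\in\mathcal C_m$. Moreover,
$$\sum_r\bigl[A_i(y^r)-A_i(x)\bigr]=\binom mi^{-1}\sum_{|J|=i}\sum_{r\in J}\bigl[H(x_{J\setminus\{r\}}+o_r)-H(x_J)\bigr]=i(b_i-a_i).$$
Therefore $\sum_r[\Phi(y^r)-\Phi(x)]=\sum_i\omega_i(b_i-a_i)$. Since $a_m=H(x_{[m]})$ and $g(0,m)=h(o)\ge\mathrm{OPT}$, the claim follows from (5). ∎

*Proof of Theorem 1.* For every state $x$, each $x_J$ is feasible, so $0\le H(x_J)\le\mathrm{OPT}$. Lemma 2 gives $\sum_i|\omega_i|/i\le2m^2$, and hence $|\Phi|\le2m^2\,\mathrm{OPT}$.

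The algorithm forms at most $Tm^2(nk)^c$ estimates, each from $N$ queries. This gives the query bound. By Hoeffding's inequality and a union bound, with probability at least $1-\eta/3$ every estimate has error at most $\tau\,\mathrm{OPT}/(2m^2)$. Assume this event. Then every estimate of $\Phi$ has error at most $\tau\,\mathrm{OPT}$.

By telescoping, some $t<T$ satisfies $\Phi(x^{(t+1)})-\Phi(x^{(t)})\le4m^2\,\mathrm{OPT}/T$. For this $t$, every neighbour $y$ of $x^{(t)}$ satisfies
$$\Phi(y)-\Phi(x^{(t)})\le\Bigl(\frac{4m^2}T+2\tau\Bigr)\mathrm{OPT}\le\frac{2\eta}{3m}\mathrm{OPT}.$$
Lemma 3 now gives $H(x^{(t)}_{[m]})\ge(R-2\eta/3)\mathrm{OPT}$. As $H\ge0$ and $R\le1$, the failure event costs at most a further $\eta\,\mathrm{OPT}/3$ in expectation. ∎

For fixed $c$ and rational $\alpha,\epsilon$, the running time is polynomial in $n$, $k$, $1/\eta$ and the encoding length of $\alpha,\epsilon$.

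### 3.3 Explicit ratios

For $m\ge2$, put $\kappa_\ell=\frac1m\sum_{i=1}^\ell(1-\sigma^i)$ and define
$$L(\alpha,\epsilon,m)=\max_{0\le\ell\le m-1}\frac{\sigma(\alpha-\kappa_\ell)}{1+\alpha+(m-1-\ell)\xi},$$
$$U(\alpha,\epsilon,m)=\frac{\alpha}{m-1+\alpha}\sum_{i=0}^{m-2}\sigma^{i+1}\prod_{l=1}^i\frac{m-1-l}{m-1-l+\alpha}.$$
The term $\ell=0$ alone shows that $L(\alpha,\epsilon,m)$ strictly exceeds (1) whenever $m\le B$.

**Theorem 2.**

(i) For $m\ge2$ we have $L(\alpha,\epsilon,m)\le R(\alpha,\epsilon,m)\le U(\alpha,\epsilon,m)$. For $\alpha=1$,
$$R(1,\epsilon,m)=U(1,\epsilon,m)=\sum_{i=1}^{m-1}\frac{(m-i)\sigma^i}{m(m-1)}=\frac{(m-1)\xi-1+\sigma^{m-1}}{m(m-1)\xi^2}.$$

(ii) For an $\epsilon$-A-$\alpha$-WS function and a matroid of rank $B\ge2$, Algorithm 2 makes at most $nkB$ value queries and has expected ratio at least $L(\alpha,\epsilon,B)$. For $\alpha=1$, its expected ratio is at least $R(1,\epsilon,B)$.

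The proof uses three lemmas.

**Lemma 4.** Let $f(0)=0$. Suppose the increments of $f(0),\dots,f(m)$ are nonnegative and each is at least $\alpha$ times every later one. Then $f(1)\ge\alpha f(m)/m$, and $f(m-i)\ge\bigl(1-\frac i{\alpha m}\bigr)f(m)$ for $0\le i\le m$.

*Proof.* The first claim is immediate, as is the case $i=0$. For $i\ge1$, let $z=f(m)-f(m-i)$. Each of the first $m-i$ increments is at least $\alpha z/i$. Hence $f(m)\ge z+\alpha(m-i)z/i\ge\alpha mz/i$. ∎

**Lemma 5.** There is a $1$-hiding profile $g^*$ on $D_m$ with $g^*(0,m)=1$ and $K_m=\sigma g^*(m-1,1)=U(\alpha,\epsilon,m)\le1$.

*Proof.* Let $\psi(0)=0$ and $\psi(j)=j-1+\alpha$ for $j\ge1$. Starting from $f_0=0$ and $p_0=1/\psi(m)$, define
$$f_{i+1}=\sigma(f_i+\alpha p_i),\qquad d_i=f_{i+1}-f_i\qquad(0\le i\le m-1),$$
$$p_{i+1}=p_i-\frac{d_i}{\psi(m-1-i)}\qquad(0\le i\le m-2).$$
Put $g^*(i,j)=f_i+\psi(j)p_i$ for $i<m$, and $g^*(m,0)=f_m$. Then $g^*(0,0)=0$ and $g^*(0,m)=1$.

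The first recurrence says that $(1+\xi)d_i=\alpha p_i-\xi f_i$. Subtracting consecutive instances gives
$$d_{i+1}=\sigma d_i\,\frac{m-2-i}{m-2-i+\alpha},\qquad\text{with }\ d_0=\frac{\sigma\alpha}{m-1+\alpha}.$$
Thus $d_0\ge\dots\ge d_{m-1}=0$ and $f_m=U\le(m-1)d_0\le1$. It also follows that $p_0\ge\dots\ge p_{m-1}=\xi f_{m-1}/\alpha\ge0$.

Consider $(i,j)\in D_{m-1}$. The increment of $g^*$ in the second coordinate is $\alpha p_i$ or $p_i$, so these increments satisfy Definition 3. The increment in the first coordinate is $0$ if $i=m-1$, and otherwise it is
$$d_i\Bigl(1-\frac{\psi(j)}{\psi(m-1-i)}\Bigr).\tag{6}$$
This is nonnegative and nonincreasing in both $i$ and $j$. So $g^*$ is a profile. Finally, $g^*(i+1,0)=\sigma g^*(i,1)$ for all $i<m$. Hence $g^*$ is $1$-hiding and $K_m=f_m$. ∎

**Lemma 6.** Let $F_i,V_i$, $0\le i\le m-1$, be real numbers with $F_0=0$ and $V_0=1$.

(a) Suppose that $F_i\le V_{m-1}$ and $V_i\ge1-i/(\alpha m)$ for all $i$, and that
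$$F_{i+1}\ge\sigma\bigl(F_i+\alpha(V_i-V_{i+1})\bigr)\qquad(i\le m-2).\tag{7}$$
Then $\sigma V_{m-1}\ge L(\alpha,\epsilon,m)$.

(b) Put $Z_i=(V_i-F_i)/(m-i)$, and suppose that
$$F_{i+1}\ge\sigma(F_i+Z_i),\qquad V_{i+1}\ge V_i-Z_i\qquad(i\le m-2).\tag{8}$$
Then $\sigma V_{m-1}\ge U(1,\epsilon,m)$.

*Proof.* (a) Let $E_i=\alpha(1-V_i)-F_i$, so that $E_0=0$. Inequality (7) is equivalent to
$$E_{i+1}-E_i\le\xi F_{i+1}.\tag{9}$$
The lower bound on $V_{i+1}$ gives $F_{i+1}\le(i+1)/m-E_{i+1}$. Substituting this in (9) yields
$$E_{i+1}\le\sigma E_i+(1-\sigma)(i+1)/m.$$
The numbers $\kappa_i$ satisfy this recurrence with equality, so $E_\ell\le\kappa_\ell$. For the steps after $\ell$, use (9) with $F_{i+1}\le V_{m-1}$. We obtain
$$\alpha-(1+\alpha)V_{m-1}\le E_{m-1}\le\kappa_\ell+(m-1-\ell)\xi V_{m-1}.$$
Rearranging and maximizing over $\ell$ proves (a).

(b) Take $g^*$ from Lemma 5 with $\alpha=1$, and put $F_i^*=g^*(i,0)$ and $V_i^*=g^*(i,m-i)$. For these sequences $Z_i=p_i$. They satisfy (8) with equality, because (6) vanishes at $j=m-1-i$. Both right-hand sides in (8) are nondecreasing in $F_i$ and in $V_i$. Induction therefore gives $F_i\ge F_i^*$ and $V_i\ge V_i^*$. Hence $\sigma V_{m-1}\ge\sigma g^*(m-1,1)=U(1,\epsilon,m)$. ∎

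*Proof of Theorem 2.* (i) Lemma 5 gives $R\le U$. Now let $g$ be any $1$-hiding profile with $g(0,m)=1$. Put $F_i=g(i,0)$ and $V_i=g(i,m-i)$, and let
$$y_i=g(i,1)-g(i,0),\qquad z_i=g(i,m-i)-g(i,m-i-1).$$
Hiding, monotonicity and the profile inequality give, respectively,
$$F_{i+1}\ge\sigma(F_i+y_i),\qquad V_i-V_{i+1}\le z_i,\qquad y_i\ge\alpha z_i.\tag{10}$$
These imply (7). The other hypotheses of Lemma 6(a) follow from monotonicity and Lemma 4. Hence $K_m\ge\sigma V_{m-1}\ge L$.

If $\alpha=1$, then $g(i,\cdot)$ is concave, so $z_i\le Z_i\le y_i$. Then (10) implies (8), and $K_m\ge U(1,\epsilon,m)$. The stated formulas follow by telescoping the product in $U$ and summing geometric series.

(ii) The query bound is immediate. Scale $h$ and $H$ so that $h(o)=1$, and hence $\mathrm{OPT}\le1$. We maintain a base $O_t\subseteq\operatorname{supp}(o)$ of $\mathcal M/\operatorname{supp}(w^{(t)})$, starting with $O_0=\operatorname{supp}(o)$.

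Apply Lemma 1 in this contraction to the partition of $O_t$ into singletons. It gives a bijection $\pi:X_t\to O_t$ such that $(O_t\setminus\{\pi(u)\})\cup\{u\}$ is a base for every $u\in X_t$. When the algorithm picks $u$, set $O_{t+1}=O_t\setminus\{\pi(u)\}$. Given the history, the deleted element is uniform in $O_t$. So $O_t$ is a uniform $(B-t)$-subset of $O_0$.

Put $F_t=\mathbb E\,h(w^{(t)})$ and $V_t=\mathbb E\,h(w^{(t)}+o|O_t)$. With $v$ uniform in $O_t$, let
$$y_t=\mathbb E\,\Delta_{v,o(v)}h(w^{(t)}),\qquad z_t=\mathbb E\,\Delta_{v,o(v)}h\bigl(w^{(t)}+o|(O_t\setminus\{v\})\bigr).$$
The weight of $X_t$ is at least that of $O_t$, so (2) gives
$$F_{t+1}\ge\mathbb E\,H(w^{(t+1)})\ge\sigma(F_t+y_t).\tag{11}$$
Monotonicity gives $V_t-V_{t+1}\le z_t$, and Definition 1 gives $y_t\ge\alpha z_t$. Thus (10) holds with $m=B$. If $\alpha=1$, then $A\mapsto h(w^{(t)}+o|A)$ is submodular on $O_t$, so again $z_t\le Z_t\le y_t$.

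Monotonicity also gives $F_t\le V_{B-1}$ for $t\le B-1$. Let $f(j)$ be the average of $h(o|A)$ over the $j$-subsets $A$ of $O_0$. The coupling used in Lemma 3 shows that $f$ satisfies the hypothesis of Lemma 4. Hence $V_t\ge f(B-t)\ge1-t/(\alpha B)$.

Lemma 6 therefore applies. Since $|O_{B-1}|=1$, inequality (11) at $t=B-1$ gives $\mathbb E\,H(w^{(B)})\ge\sigma V_{B-1}$. This proves (ii). ∎

### 3.4 Matching lower bounds

For $\lambda>0$, let $\rho(\alpha,\lambda)$ be the infimum of $\liminf R(\alpha,\epsilon,m)$ over all sequences of pairs $(\epsilon,m)$ with $m\to\infty$ and $2\epsilon m\to\lambda$. In this subsection algorithms may be randomized, may know $\alpha$ and $\epsilon$, and may query any labelling.

**Theorem 3.**

(i) Let $B\ge2$, and let $\alpha,\epsilon,k$ be arbitrary. Every algorithm making at most $Q$ value queries has, on some $\epsilon$-A-$\alpha$-WS instance with $n=B$, expected ratio at most
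$$R(\alpha,\epsilon,B)+(Q+1)(B/k)^2.$$

(ii) Whenever $m\to\infty$ and $2\epsilon m\to\lambda\in(0,\infty)$, we have $R(\alpha,\epsilon,m)\to\rho(\alpha,\lambda)$. Moreover,
$$\max_{0\le\theta\le1}\frac{\alpha-\theta+(1-e^{-\lambda\theta})/\lambda}{1+\alpha+\lambda(1-\theta)}\le\rho(\alpha,\lambda)\le\alpha\int_0^1(1-t)^\alpha e^{-\lambda t}\,dt,\tag{12}$$
and $\rho(1,\lambda)=(\lambda-1+e^{-\lambda})/\lambda^2$.

(iii) Fix $\alpha$ and $c\ge1$, and let $B\to\infty$ with $2\epsilon B\to\lambda\in(0,\infty)$. Algorithm 1 has expected ratio at least $\rho(\alpha,\lambda/c)-\eta-o(1)$. Every algorithm making at most $Q$ value queries has, on some instance with $n=B$, expected ratio at most
$$\rho(\alpha,\lambda/c)+o(1)+(Q+1)(B/k)^{c+1},$$
where the $o(1)$ term does not depend on $k$ or $Q$.

The last term in (i) vanishes as $k\to\infty$ if $Q=o(k^2)$ for fixed $B$. If $Q\le(nk)^{c+1-\gamma}\mathrm{poly}(B)$ for a constant $\gamma>0$, the last term in (iii) vanishes when $k$ is a sufficiently large fixed power of $B$.

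The first lemma turns a hiding profile into a hard instance. The second constructs $c$-hiding profiles from $1$-hiding ones.

**Lemma 7.** Let $B>c$, and let $g$ be a $c$-hiding profile on $D_B$ with $g(0,B)>0$. Every algorithm making at most $Q$ value queries has, on some instance with $n=B$, expected ratio at most $K_B/g(0,B)+(Q+1)(B/k)^{c+1}$.

*Proof.* Let $G=[B]$, with every subset independent. Draw $o\in[k]^G$ uniformly at random. For a labelling $w$, let $j(w)$ count the elements with $w(u)=o(u)$, and put $i(w)=|\operatorname{supp}(w)|-j(w)$. Define
$$h(w)=g(i(w),j(w)),\qquad H(w)=\begin{cases}K_{|\operatorname{supp}(w)|}&\text{if }j(w)\le c,\\ h(w)&\text{otherwise.}\end{cases}$$
Adding a given pair $(u,l)$ always increases the same one of the two counts. So $h$ satisfies Definition 1, and hiding gives (2). The value $\mathrm{OPT}$ is the same for every $o$, and $\mathrm{OPT}\ge H(o)=g(0,B)$.

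Fix the random bits of the algorithm. Run it, for at most $Q$ queries, on the oracle $w\mapsto K_{|\operatorname{supp}(w)|}$. Its queries and its output form a list of at most $Q+1$ labellings that does not depend on $o$. Each has $j(w)>c$ with probability at most $\binom B{c+1}k^{-c-1}\le(B/k)^{c+1}$.

If none has $j(w)>c$, the run on $H$ is identical and returns a value of at most $K_B$. Otherwise it returns a value of at most $\mathrm{OPT}$. Average over the random bits, and then fix a worst $o$. ∎

**Lemma 8.** Fix $\alpha$, $c\ge1$, $\lambda>0$ and $\eta>0$. Let $B\to\infty$ with $2\epsilon B/c\to\lambda$. For all large $B$ there is a $c$-hiding profile $\hat g$ on $D_B$ with $\hat g(0,B)>0$ and $K_B\le(\rho(\alpha,\lambda)+\eta)\,\hat g(0,B)$.

*Proof.* Write $\rho=\rho(\alpha,\lambda)$ and fix $\delta\in(0,\alpha)$. By the definition of $\rho$, we can choose $M$ and $\epsilon_0$, with associated $\sigma_0$ and $\xi_0$, such that
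$$R(\alpha,\epsilon_0,M)\le\rho+\delta,\qquad\xi_0\le\delta,\qquad\lambda':=(1-\delta)M\xi_0\Bigl(1+\frac1{\alpha\delta M}\Bigr)<\lambda.$$
Let $g$ be an optimal $1$-hiding profile for $(\alpha,\epsilon_0,M)$ with $g(0,M)=1$. These objects stay fixed as $B$ grows.

*Step 1: a polynomial extension.* For $x,y\ge0$ with $x+y\le1$, take $M$ independent trials. Each has type 1 with probability $x$, type 2 with probability $y$, and is empty otherwise. Let $\Gamma(x,y)$ be the expectation of $g$ at the two type counts. This is a polynomial. If $(I,J)$ are the counts in $M-1$ trials, then
$$\Gamma_x=M\,\mathbb E[g(I+1,J)-g(I,J)],\qquad\Gamma_y=M\,\mathbb E[g(I,J+1)-g(I,J)].$$
For $(x,y)\le(x',y')$, the trials can be coupled so that each trial that is nonempty at $(x,y)$ has the same type at $(x',y')$. Hence, coordinatewise,
$$\nabla\Gamma(x,y)\ge\alpha\nabla\Gamma(x',y')\ge0.\tag{13}$$

*Step 2: the two derivatives are close on the axis.* Let $y=0$ and $x\ge\delta$. Hiding gives $|g(i,1)-g(i+1,0)|\le\xi_0\,g(i+1,0)$. Conditioning on one trial gives $\mathbb E\,g(I+1,0)=\Gamma+(1-x)\Gamma_x/M$. Integrating (13) along the axis gives $\Gamma\ge\alpha x\Gamma_x$. Together these yield
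$$|\Gamma_y-\Gamma_x|\le M\xi_0\,\mathbb E\,g(I+1,0)\le M\xi_0\Bigl(1+\frac1{\alpha\delta M}\Bigr)\Gamma.$$
Define $\varphi(x,y)=\Gamma(\delta+(1-\delta)x,\,(1-\delta)y)$. For $0\le t\le1$ we obtain
$$|\varphi_y(t,0)-\varphi_x(t,0)|\le\lambda'\varphi(t,0),\qquad\varphi(t,0)\ge\Gamma(\delta,0)>0.\tag{14}$$
Positivity holds because $g(1,0)\ge\sigma_0\,g(0,1)\ge\sigma_0\alpha/M$, by hiding and Lemma 4.

*Step 3: the new profile.* Put $\hat g(0,0)=0$, and $\hat g(i,j)=\varphi(i/B,j/B)$ at the other points of $D_B$. Integrating (13) along parallel segments gives the increment inequalities of Definition 3 for $\varphi(i/B,j/B)$. Lowering the value at the origin only raises the increments at the origin. So $\hat g$ is a profile.

For $1\le s\le B$ and $0\le j\le\min(c,s)$, Taylor's formula for the fixed polynomial $\varphi$ gives, uniformly in $s$,
$$\hat g(s-j,j)=\varphi(s/B,0)+\frac jB(\varphi_y-\varphi_x)(s/B,0)+O(B^{-2}).$$
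By (14), any two of these values with the same $s$ have ratio at most $1+c\lambda'/B+O(B^{-2})$. Since $B\xi\to c\lambda>c\lambda'$, this ratio is at most $1+\xi=1/\sigma$ for large $B$. Thus $\hat g$ is $c$-hiding.

*Step 4: its value.* By hiding for $\hat g$ and Remark 2 for $g$,
$$K_B\le\hat g(B,0)=g(M,0)\le(1+\xi_0)R(\alpha,\epsilon_0,M)\le(1+\delta)(\rho+\delta).$$
Monotonicity and Lemma 4 give $\hat g(0,B)\ge\Gamma(0,1-\delta)\ge1-\delta/\alpha$, because the expected number of empty trials is $\delta M$. A sufficiently small $\delta$ proves the lemma. ∎

*Proof of Theorem 3.* (i) Apply Lemma 7 with $c=1$ to an optimal profile from Remark 2.

(ii) Lemma 8 with $c=1$, after rescaling $\hat g$, gives $\limsup R\le\rho$ along every such sequence. The definition of $\rho$ gives $\liminf R\ge\rho$.

Now pass to the limit in Theorem 2(i). If $\ell/m\to\theta$, then $\kappa_\ell\to\theta-(1-e^{-\lambda\theta})/\lambda$, which gives the lower bound in (12). If $i/m\to t<1$, the $i$-th summand of $U$ tends to $e^{-\lambda t}(1-t)^\alpha$. All summands lie in $[0,1]$, so dominated convergence gives the upper bound. For $\alpha=1$ we have $R=U$, and the integral equals $(\lambda-1+e^{-\lambda})/\lambda^2$.

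(iii) For $m=\lceil B/c\rceil$ we have $2\epsilon m\to\lambda/c$. The guarantee therefore follows from Theorem 1 and part (ii). The bound for arbitrary algorithms follows from Lemma 8, with $\lambda/c$ in place of $\lambda$, and Lemma 7. ∎

**Corollary 1.** Fix $\alpha$ and let $B\to\infty$. Consider algorithms that make polynomially many queries in $nk$, and measure their worst-case expected ratio over all $n$, all $k$ and all matroids of rank $B$.

- If $2\epsilon B\to\lambda\in(0,\infty)$, the supremum of the achievable limiting ratios is $\alpha/(1+\alpha)$, whatever the value of $\lambda$.
- If $\epsilon B\to\infty$, the ratio of every such algorithm tends to $0$.

*Proof.* By (12),
$$\frac{\alpha}{1+\alpha+\lambda/c}\le\rho(\alpha,\lambda/c)\le\min\Bigl\{\frac\alpha{1+\alpha},\frac{\alpha c}\lambda\Bigr\}.$$
The first claim follows from Theorem 3(iii) by letting $c$ grow. For the second, fix an algorithm with $O((nk)^c)$ queries and any $\lambda>0$. Eventually $\epsilon\ge\lambda/(2B)$, so the hard instances for error $\lambda/(2B)$ are admissible. The upper limit of the ratio is then at most $\alpha c/\lambda$, and $\lambda$ is arbitrary. ∎

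## 4 Numerical comparison

Table 1 evaluates the proved formulas for $\alpha=1$ in the limit $B\to\infty$, $2\epsilon B\to\lambda$. The entries are worst-case guarantees, not experimental measurements. The column $c=1$ is also attained by Algorithm 2, within the query budget of the greedy algorithm.

**Table 1.** Limiting ratios for $\alpha=1$, to three decimals

| $\lambda$ | Bound (1) | $c=1$ | $c=2$ | $c=5$ | $c\to\infty$ |
|---|---|---|---|---|---|
| 1 | 0.333 | 0.368 | 0.426 | 0.468 | 0.500 |
| 2 | 0.250 | 0.284 | 0.368 | 0.440 | 0.500 |
| 5 | 0.143 | 0.160 | 0.253 | 0.368 | 0.500 |
| 10 | 0.083 | 0.090 | 0.160 | 0.284 | 0.500 |

For $\alpha=1/2$ and $\lambda=2$, bound (1) tends to $1/7\approx0.143$, while (12) gives $0.150\le\rho(1/2,2)\le0.171$. As $c$ grows, the guarantee tends to $1/3$.

## 5 Conclusions

We improved the guarantee (1) for $\epsilon$-A-$\alpha$-WS maximization for every $k$, every $\alpha\in(0,1]$, every $\epsilon\in(0,1)$ and every matroid of rank at least two. The dual of one linear program supplies the potential of the algorithm, and its primal supplies the hard instances. This determines the best $k$-independent ratio exactly for query counts subquadratic in $k$. It also determines the limiting ratio for every larger fixed query exponent when $\epsilon B$ tends to a positive constant.

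Some questions remain. Our lower bounds need $k$ to be large compared with $B$, so better ratios may be possible for fixed $k$. For $\alpha<1$, the optimal ratio is computable from (4), but we have no closed form for it. It would also be useful to reduce the dependence of Algorithm 1 on $B$ and to remove its randomness.
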